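\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}

\begin{document}

\title{A classification of the conformal p-values that retain the Benjamini--Hochberg guarantee under exchangeability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Many conformal tests for outliers let the calibration data influence the conformity score. This paper determines when such p-values keep the false discovery rate bound $\alpha m_0/m$ of the Benjamini--Hochberg procedure, at all levels and for all exchangeable data. We consider every deterministic, tie-free rule that ranks one test point among $n\ge2$ calibration inliers without looking at the other test points. We assume only that certain gross outliers are always ranked first. Up to null sets, the rules with this guarantee are exactly the \emph{peeling} rules. These remove observations one at a time until two are left, starting from the most conforming, and they may update the score using only the calibration points already removed. In the same class, positive regression dependence (PRDS) holds only if the ranking ignores the calibration data altogether. This is a converse to the theorem of Bates et al. We also give a necessary condition for validity at a single nominal level, and an example in which every peeling rule has low power while a full conformal p-value has power tending to one.
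\end{abstract}

\section{Introduction}

\subsection{Conformal p-values for testing many possible outliers}

Suppose $m$ new observations must be screened for outliers, and $n$ known inliers are available for calibration. A conformal p-value is the normalized rank of a new observation among those inliers~\cite{vovk}. Since all $m$ p-values use the same calibration set, they are dependent. When the ranking comes from a score trained on separate data, Bates et al.~\cite{bates} proved that the p-values are positively regression dependent on the inliers (PRDS). The Benjamini--Hochberg procedure (BH)~\cite{bh,by} at level $\alpha$ then has false discovery rate (FDR) at most $\alpha m_0/m$, where $m_0$ is the number of inliers being tested. Exchangeability of the inliers is enough for this bound~\cite{mary,marandon}.

A single conformal p-value remains valid under much weaker conditions, as the score may be any symmetric function of the calibration inliers and the test point. Liang, Sesia and Sun~\cite{lss} exploited this freedom to combine scores, to select models with labeled outliers, and to cross-validate. They observed that the PRDS argument no longer applies and left open whether BH is valid for their p-values. Instead they corrected BH by conditional calibration~\cite{fithian}. Later methods that reuse the calibration data have met the same obstacle~\cite{bai,lee,huo}.

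\subsection{Calibration data: how far can they be reused?} \label{sec:question}

It has been unclear whether these corrections make up for a gap in the known proofs or for a real failure of BH. This paper answers the question for all deterministic, tie-free rules that rank one test point at a time, provided some gross outliers are always ranked first (Assumption~\ref{as:gross}). If the guarantees are required for all exchangeable data, then, up to null sets,
\begin{align*}
\text{PRDS} \quad&\Longleftrightarrow\quad \text{the ranking comes from a fixed score},\\
\mathrm{FDR}\le \alpha m_0/m \ \text{ for all $\alpha$ and $m$} \quad&\Longleftrightarrow\quad \text{the ranking comes from peeling}.
\end{align*}
The first line says that the PRDS theorem cannot be extended to any other p-value in this class. The second says that BH does tolerate data reuse, but of one kind only: a calibration inlier may affect the score after it has been ranked as more conforming than all the points that remain.

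The second equivalence also has a distributional consequence. The BH guarantee is just an inequality, yet for atomless i.i.d.~inliers it determines the joint law of the p-values, apart from the distinction between their two smallest possible values.

\subsection{Outline of this paper}

Section~\ref{sec:peeling} defines peeling rules and shows that they have the BH guarantee. Section~\ref{sec:necessary} contains the main results, which are the two converses and a necessary condition at a single nominal level. Section~\ref{sec:power} shows that the restriction to peeling can be costly, and Section~\ref{sec:discussion} discusses the limits of the classification. Proofs are in Appendix~\ref{app:proofs}.

\subsection{Related work}

The closest earlier results are sufficient conditions and individual counterexamples. BH is valid for fixed scores~\cite{bates,mary}, and for scores that are symmetric in the calibration set pooled with the \emph{whole} test set~\cite{marandon,lee,huo}. Lee, Popov and Ren~\cite{lee} give an FDR violation for p-values with model selection. Jin and Cand\`es~\cite{jin} show that p-values weighted for covariate shift need not be PRDS, and Lim~\cite{lim} bounds the resulting FDR. For one test point, conformal methods are known to be universal among symmetric distribution-free methods~\cite{abb}. We know of no earlier classification of the conformal p-values that satisfy PRDS or the BH guarantee.

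Peeling is not new. It is the construction of statistically equivalent blocks of Tukey~\cite{tukey} and Fraser~\cite{fraser}, run from the most conforming end. That sequential unmasking preserves FDR control is the idea behind AdaPT~\cite{adapt} and adaptive conformal selection~\cite{acs}. The joint law of split conformal p-values was studied in~\cite{marandon,gazin}. Theorem~\ref{thm:valid} below adapts these known ideas, and our contribution lies in the converses. They resemble Arrow's theorem~\cite{arrow}, with gross outliers in the role of unanimity, and their proofs use duplicated points much like the clones of voting theory~\cite{tideman}. No result from social choice is needed.

\section{Conformal p-values based on peeling} \label{sec:peeling}

\subsection{Review of conformal p-values}

Observations take values in a standard Borel space, and $n\ge2$ is fixed. We write $A+x$ and $A-x$ for adding a point to a set and removing one from it. A \emph{bag} is a set of $n+1$ distinct points. A \emph{ranking rule} measurably assigns to each bag $B$ an ordering $b_1,\ldots,b_{n+1}$, from the most to the least outlying. Any conformity score $\hat s(x;B)$ without ties defines such a rule, with smaller scores ranked first.

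Training data, labeled outliers and random seeds are treated as fixed parts of the rule. Tie-breaking variables can be appended to the features. The rule does not see the other test points.

For a calibration set $D$ of size $n$ and $x\notin D$, let $r(x;D)$ be the rank of $x$ in $D+x$. The p-value and its rejection regions are
\[
\hat u(x)=\frac{r(x;D)}{n+1},\qquad \Omega_\ell(D)=\{x\notin D: r(x;D)\le \ell\}.
\]

We call the data \emph{exchangeable} if the $n$ calibration inliers and the $m_0$ test inliers are exchangeable conditional on the test outliers, and each inlier is almost surely distinct from all other observations. The outliers are otherwise arbitrary and may coincide with one another.

A rule has the \emph{BH guarantee} if BH at level $\alpha$ has $\mathrm{FDR}\le\alpha m_0/m$ for all exchangeable data, all $m$, and all $\alpha\in(0,1)$. A rule is \emph{PRDS} if, for all exchangeable data, every test inlier $j$, and every increasing set $U$, the probability that the vector of p-values lies in $U$ given $\hat u(X_j)=t$ is nondecreasing in $t$.

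\subsection{Peeling rules}

A \emph{peeling rule} is specified by scores $\hat s_W(x)$, jointly measurable in $(W,x)$, where $W$ is a sequence of at most $n-2$ points. Given a bag, it removes the point $w_1$ with the largest value of $\hat s_\emptyset$. It then removes the remaining point $w_2$ with the largest value of $\hat s_{(w_1)}$, and so on until $w_{n-1}$. Ties are resolved by a fixed measurable linear order. The point $w_i$ receives rank $n+2-i$, and the last two points receive ranks 1 and 2 in any manner.

A fixed score is the case in which $\hat s_W$ does not depend on $W$ and also orders the last two points. More generally, a test point that is removed at stage $i$ has not affected the earlier stages. All p-values can therefore be computed in one pass over the calibration data, as in Algorithm~\ref{alg:peel}. This allows retraining and model selection with labeled outliers, and it needs at most $n$ fits whatever the value of $m$.

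\begin{algorithm}[H]
\caption{Conformal p-values by peeling} \label{alg:peel}
\begin{algorithmic}[1]
\State \textbf{Input}: training inliers, labeled outliers, calibration set $D$, test points.
\For{$i=1,\ldots,n-1$}
\State Obtain a score $\hat s$ from the training inliers, the labeled outliers and $w_1,\ldots,w_{i-1}$.
\State Remove from $D$ the point $w_i$ with the largest score.
\State Give rank $n+2-i$ to each unranked test point $x$ with $\hat s(x)>\hat s(w_i)$.
\EndFor
\State Give rank 1 or 2 to each unranked test point by comparing it with the point left in $D$.
\State \textbf{Output}: the ranks divided by $n+1$.
\end{algorithmic}
\end{algorithm}

\begin{theorem} \label{thm:valid}
Every peeling rule has the following properties.
\begin{enumerate}
\item[(a)] It has the BH guarantee, with equality whenever $\alpha(n+1)/m$ is an integer.
\item[(b)] If the data are exchangeable and all test points are inliers, the variables $\max\{r(X_j;D),2\}$ have the same joint law as under a fixed score.
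\item[(c)] If $D$ is i.i.d.~from an atomless $P$, then $P(\Omega_\ell(D))\sim\mathrm{Beta}(\ell,n+1-\ell)$ for $2\le\ell\le n$.
\end{enumerate}
\end{theorem}

\section{Necessary conditions for FDR control} \label{sec:necessary}

\subsection{Gross outliers}

The converses require that the rule can recognize sufficiently extreme points.

\begin{assumption} \label{as:gross}
The sample space consists of a set $\cX$ of \emph{ordinary} points and $n$ further \emph{gross} points $g_1,\ldots,g_n$. In every bag, the gross points are ranked ahead of the ordinary ones, and $g_i$ is ranked ahead of $g_j$ if $i>j$.
\end{assumption}

We write $G_i=\{g_1,\ldots,g_i\}$. The presence of gross points may change the ordering of the ordinary points in any way. If the sample space is larger than $\cX\cup G_n$, the results apply to the restriction of the rule. For example, the assumption holds for nearest-neighbor distances, with ties broken by the norm, when $\cX\subset\mathbb R^p$ is bounded and the $g_i$ are sufficiently far out at geometrically increasing distances. It also holds for a rule that selects among several scores, if all those scores rank the $g_i$ first in this order.

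The assumption cannot simply be dropped. Take $n=2$ and divide the space into two halves. Rank a bag by a fixed score if it lies in one half, and otherwise give rank 3 to the point that is alone in its half. This is not a peeling rule. However, it satisfies property~\eqref{eq:invariance} in the appendix, which is all that the proof of the BH guarantee uses.

\subsection{The BH guarantee forces peeling}

\begin{theorem} \label{thm:main}
Suppose a ranking rule satisfies Assumption~\ref{as:gross} and has the BH guarantee. Then, for every atomless distribution $\mu$ on $\cX$, there is a peeling rule that gives the same ranking to $\mu^{n+1}$-almost every bag.
\end{theorem}

Conversely, any peeling rule on $\cX$ extends to one satisfying Assumption~\ref{as:gross}, by removing the gross points last. Theorems~\ref{thm:valid} and~\ref{thm:main} therefore identify, up to null sets, all rules on $\cX$ that arise from a rule with the BH guarantee satisfying that assumption. No continuity or stability of the score is required. The proof uses the guarantee only for $m_0=1$ and $\alpha=m/(n+1)$, with $2\le m\le n$.

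\begin{corollary} \label{cor:law}
Under the assumptions of Theorem~\ref{thm:main}, parts (b) and (c) of Theorem~\ref{thm:valid} hold for i.i.d.~inliers from any atomless distribution on $\cX$.
\end{corollary}

This gives a practical diagnostic. Suppose that, for one such distribution, the joint law of two truncated null ranks differs from that of split conformal inference. Then a rule satisfying Assumption~\ref{as:gross} cannot have the BH guarantee, even if BH controls the FDR for that particular distribution.

\subsection{Positive regression dependence forces a fixed score}

\begin{theorem} \label{thm:prds}
Suppose a ranking rule satisfies Assumption~\ref{as:gross} and is PRDS. Then, for every atomless distribution $\mu$ on $\cX$, there is a fixed score $\hat s:\cX\to\mathbb R$ such that $\mu^{n+1}$-almost every bag is ranked in increasing order of $\hat s$.
\end{theorem}

The opposite implication is the known result for split conformal p-values~\cite{bates,marandon}. The two classes differ. For example, Tukey's rule on the unit square, which peels along the two coordinates in turn, has the BH guarantee but does not come from a fixed score.

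\subsection{Validity at a single nominal level}

The proof of Theorem~\ref{thm:main} uses large values of $\alpha$, which may seem irrelevant in practice. The next result shows that the guarantee at one level, however small, already prevents the most outlying calibration inliers from influencing the rejection region. It is a necessary condition only, and it concerns calibration sets that contain gross points.

\begin{theorem} \label{thm:single}
Let Assumption~\ref{as:gross} hold, and let $5\le\ell\le n$ and $1\le u\le(\ell-3)/2$ be integers. Suppose that $\mathrm{FDR}\le\alpha m_0/m$ for all exchangeable data when $m=\ell$ and $\alpha=\ell/(n+1)$. Draw a set $D$ of $n+1-\ell+u$ points and a further point $z$, all i.i.d.~from an atomless distribution on $\cX$. Let $K$ contain the $n+1-\ell$ least outlying points of the bag $D\cup G_{\ell-u}$. Then, almost surely,
\[
z\in\Omega_\ell(D\cup G_{\ell-1-u})\quad\Longleftrightarrow\quad z\in\Omega_\ell(K\cup G_{\ell-1}).
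\]
\end{theorem}

To illustrate, consider the basic integrative p-value of~\cite{lss}, with ties broken by $\hat s_0$. It orders points by their rank under $\hat s_0$ divided by a weight $\hat u_1\in(0,1]$. Points with very small $\hat s_0$ and weight one are gross. Suppose there are points $x,z$ with $\hat s_0(x)<\hat s_0(z)$ and
\[
\frac{\ell-1}{\ell+1}<\frac{\hat u_1(x)}{\hat u_1(z)}<\frac{\ell}{\ell+1}.
\]
Let $D$ consist of $x$, a point $b$ of weight one, and $n-\ell$ points with scores above $\hat s_0(z)$ and weights at most $\hat u_1(x)$. With $u=1$, the point $z$ has rank $\ell$ if $\hat s_0(b)<\hat s_0(x)$. It has rank $\ell+1$ if $\hat s_0(b)$ lies between $\hat s_0(x)$ and $\hat s_0(z)$. Yet $K=D-b$ in both cases. Provided the scores can vary over intervals while the weights stay fixed, both cases have positive probability under a suitable atomless law. The guarantee then fails at level $\ell/(n+1)$.

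\section{Asymptotic power analysis} \label{sec:power}

Peeling can eventually train on almost all calibration inliers, so one may hope that the restriction is harmless. The following example shows that it is not.

Let $\mu$ be uniform on $\cX=\{1,\ldots,M\}\times(0,1)$, and call the first coordinate the category. For an unknown $\theta$, the inliers are uniform on the categories other than $\theta$, and the outliers are uniform on category $\theta$. There are no labeled outliers. Fix $\epsilon>0$, and suppose $N=\lfloor(1+\epsilon)(M-1)\log M\rfloor$ inliers are available.

\begin{theorem} \label{thm:power}
Let $M\to\infty$, and let $X$ be an independent outlier.
\begin{enumerate}
\item[(a)] The rule that calibrates on all $N$ inliers, and ranks first the points whose category is rarest in the bag, gives $\hat u(X)=1/(N+1)$ with probability tending to one.
\item[(b)] Divide the inliers into a training set and a calibration set of any predetermined sizes. Suppose that, for each training set, the ranking rule agrees with a peeling rule on $\mu^{n+1}$-almost every bag. Then, for every fixed $c\ge1$,
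\[
\limsup_{M\to\infty}\ \min_\theta\ \mathbb P_\theta\left[\hat u(X)\le c/N\right]\le c\epsilon .
\]
\end{enumerate}
\end{theorem}

By Theorem~\ref{thm:main}, part (b) covers every rule with the BH guarantee that satisfies Assumption~\ref{as:gross}. The p-values in part (a) can still be used with FDR control. Put $t=1/(N+1)$, and reject the points with $\hat u\le t$ provided there are at least $tm/\alpha$ of them. The FDR is at most $m_0t/(tm/\alpha)=\alpha m_0/m$. If the fraction of outliers is at least $t/\alpha$, all of them are found with probability tending to one. Thus, correcting or replacing BH gives access to p-values that can be much more powerful than any to which its guarantee applies.

\section{Discussion} \label{sec:discussion}

A method that ranks one test point at a time, and satisfies Assumption~\ref{as:gross}, has two ways to obtain the usual finite-sample FDR bound. It can learn from the calibration data by peeling, and then use BH as it stands. Otherwise it must modify BH, for instance by conditional calibration or with e-values, since no sharper analysis of BH will supply the bound.

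The classification concerns this exact guarantee, and it has three limits. First, the violations found in the proofs may be small. They do not contradict the good empirical behavior of BH reported in~\cite{lss}, and we do not classify the rules that satisfy only $\mathrm{FDR}\le\alpha$. Second, the violations come from sampling a finite population without replacement. We do not know whether validity for i.i.d.~inliers alone forces peeling. Third, scores that use the entire test set, as in~\cite{marandon,acs}, lie outside our framework. It would be interesting to learn whether some form of sequential unmasking is also necessary there.

\appendix
\section{Mathematical proofs} \label{app:proofs}

\subsection{Peeling rules}

\begin{proof}[Proof of Theorem~\ref{thm:valid}]
\emph{Part (a).} We first show that, for every bag $B$ and every $1\le\ell\le n$,
\begin{equation} \label{eq:invariance}
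\Omega_\ell(B-b_k)\setminus B \ \text{ is the same set for all } k\le\ell .
\end{equation}
This is trivial for $\ell=1$. For $\ell\ge2$, put $\kappa=n+1-\ell$, and let $w_1,\ldots,w_\kappa$ be the first points removed from $B$. Deleting $b_k$ with $k\le\ell$ does not change these removals. A point $z\notin B$ has rank at most $\ell$ in $B-b_k+z$ exactly when it is less conforming than $w_i$ at each stage $i\le\kappa$. This condition does not involve $k$.

Now fix a test inlier. Condition on the other test points and on the bag $B$ that this inlier forms with the calibration set. The inlier equals $b_k$ with $k$ uniform on $\{1,\ldots,n+1\}$. Put $q=\alpha(n+1)/m$. Let $N_k(t)$ be the number of other test points with rank at most $t$ when the calibration set is $B-b_k$, and define
\[
R_k=\max\{r\in\{1,\ldots,m\}: 1+N_k(qr)\ge r\}.
\]
BH rejects the inlier if and only if $k\le qR_k$, and in that case it makes $R_k$ rejections.

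Suppose some $k$ is rejected. Let $R^*=R_{k^*}$ be the largest value of $R_k$ among the rejected $k$. If $k\le qR^*$, then~\eqref{eq:invariance} gives $N_k(qr)=N_{k^*}(qr)$ for all $R^*\le r\le m$, so $R_k=R^*$. Hence the rejected indices are exactly $k\le qR^*$. The inlier's contribution to the conditional FDR is
\[
\frac{\lfloor qR^*\rfloor}{(n+1)R^*}\le\frac{\alpha}{m}.
\]
If $q$ is an integer, then $k=1$ is always rejected and equality holds. Summing over the test inliers proves (a).

\emph{Part (b).} Condition on the unordered set of all $n+m$ observations. Remove them one at a time, always taking the most conforming under the current score. Update the score whenever a calibration point is removed, up to and including the $(n-2)$-th. Each choice depends only on the unordered set and on the indices of the earlier removals. By exchangeability, the indices appear in uniformly random order. A test point removed after exactly $i-1$ calibration points, with $i\le n-1$, has rank $n+2-i$. Every other test point has rank at most 2. The truncated ranks are thus a function of a uniform permutation, and this function does not depend on the rule.

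\emph{Part (c).} The $j$-th moment of $P(\Omega_\ell(D))$ is the probability that $j$ test inliers all have rank at most $\ell$. By the argument for (b), this is the probability that the first $n+1-\ell$ of $n+j$ randomly ordered points are calibration points. That probability is $\prod_{i=0}^{j-1}(\ell+i)/(n+1+i)$, the $j$-th moment of $\mathrm{Beta}(\ell,n+1-\ell)$.
\end{proof}

\subsection{Two preliminary lemmas}

Assumption~\ref{as:gross} is in force here and in Section~\ref{app:converses}. For $A\subset\cX$ with $2\le|A|\le n+1$, form the bag $A^+=A\cup G_{n+1-|A|}$. The \emph{height} $h_A(x)\in\{1,\ldots,|A|\}$ of $x\in A$ is $n+2$ minus its rank in $A^+$. Thus height 1 belongs to the most conforming point. For $1\le\kappa\le n-1$ and $D\subset\cX$ with $\kappa\le|D|\le n$, define
\[
V_\kappa(D)=\{z\in\cX\setminus D: h_{D+z}(z)>\kappa\}.
\]

\begin{lemma} \label{lem:constraints}
Let $2\le\ell\le n$ and $\kappa=n+1-\ell$. Suppose $\mathrm{FDR}\le\alpha m_0/m$ for all exchangeable data when $m=\ell$ and $\alpha=\ell/(n+1)$. Then the following hold.
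\begin{enumerate}
\item[(M)] If $\kappa\le|D|\le n-1$ and $a,z\in V_\kappa(D)$ are distinct, then $z\in V_\kappa(D+a)$.
\item[(S)] If $h_A(b)=\kappa+1<h_A(a)$, then $V_\kappa(A-b)\setminus A\subset V_\kappa(A-a)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take a bag $B$ not containing $g_n$, an ordinary point $z\notin B$, and $1\le j<\ell$. Let the calibration set and a single test inlier be a uniformly random permutation of $B$. Let the outliers be $j-1$ copies of $g_n$ and $\ell-j$ copies of $z$. At this level, BH finds the largest $R\le\ell$ such that at least $R$ test points have rank at most $R$, and it rejects those points. The copies of $g_n$ always have rank 1. Put
\[
I=\{k\le\ell: z\in\Omega_\ell(B-b_k)\},
\]
and suppose the test inlier is $b_k$. If $k\in I$, all $\ell$ test points are rejected. If $k\notin I$ and $k\le j$, exactly the inlier and the copies of $g_n$ are rejected. In the remaining cases the inlier is not rejected. Therefore
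\[
\mathrm{FDR}=\frac1{n+1}\left(\frac{|I|}{\ell}+1-\frac{|I\cap\{1,\ldots,j\}|}{j}\right).
\]
Since $\alpha m_0/m=1/(n+1)$, it follows that $|I\cap\{1,\ldots,j\}|/j\ge|I|/\ell$.

For $j=1$, this says that $1\in I$ whenever $I$ is nonempty. Apply it to $B=(D+a)^+$. Here $a$ has rank at most $\ell$, and $B-a+z=(D+z)^+$, so $I$ is nonempty. Also, $b_1$ is the gross point with the largest index, so $B-b_1+z=(D+a+z)^+$. This proves (M).

For $j=\ell-1$, the inequality says that $\ell\in I$ implies $I=\{1,\ldots,\ell\}$. Applied to $B=A^+$, in which $b=b_\ell$, this proves (S).
\end{proof}

Let $F\subset\cX$ be finite and $x\in F$. A \emph{twin} of $x$ over $F$ is a point $x'\in\cX\setminus F$ such that replacing $x$ by $x'$ leaves the heights unchanged in every $A\subset F$ with $x\in A$ and $2\le|A|\le n+1$. Nothing is required of sets containing both $x$ and $x'$. A set $\cY\subset\cX$ is \emph{rich} if every point of every finite $F\subset\cY$ has a twin over $F$ in $\cY$.

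\begin{lemma} \label{lem:rich}
An infinite i.i.d.~sample $\cY$ from an atomless distribution $\mu$ on $\cX$ is almost surely rich.
\end{lemma}

\begin{proof}
Fix the indices of $F$ and of $x$, and condition on $F-x$. The heights in the subsets of $F$ define a measurable function of $x$ with finitely many values. Almost surely, the value taken at $x$ has positive $\mu$-probability. It is then taken at infinitely many other sample points, and each of these is a twin. There are countably many choices of indices.
\end{proof}

\subsection{Necessary conditions} \label{app:converses}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For a sequence $W$ of at most $n-2$ ordinary points and distinct ordinary $x,y$ outside $W$, write
\[
x\prec_W y\quad\text{if}\quad h_{W+x+y}(x)<h_{W+x+y}(y).
\]
Exactly one of $x\prec_W y$ and $y\prec_W x$ holds, but the relation is not yet known to be transitive. Define $\cX_\emptyset=\cX$ and, for $w\in\cX_W$, recursively define $\cX_{(W,w)}=\{x\in\cX_W: w\prec_W x\}$. We consider only sequences generated in this way. Let $\cY$ be rich, and put $\cY_W=\cY\cap\cX_W$.

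We prove the following by induction on $\kappa=1,\ldots,n-1$.
\begin{quote}
For each $W$ in $\cY$ of length $\kappa-1$, the relation $\prec_W$ is a linear order on $\cY_W$. Moreover, if $A\subset\cY_W$ and $2\le|A|\le n+2-\kappa$, the point at height $\kappa$ in $W\cup A$ is the $\prec_W$-minimum of $A$.
\end{quote}
Fix $\kappa$ and $W$, and write $\prec$ for $\prec_W$. By the earlier stages of the induction, $W$ occupies heights $1,\ldots,\kappa-1$ in every such set $W\cup A$. Let $\mathrm{low}(A)\in A$ be the point at height $\kappa$.

\textbf{Step 1:} If $a\in A$ satisfies $a\prec y$ for all $y\in A-a$, then $\mathrm{low}(A)=a$.

We use induction on $|A|$. The case $|A|=2$ is the definition of $\prec$. For $|A|\ge3$, take any $z\in A-a$, pick $y\in A-a-z$, and put $D=W\cup(A-y-z)$. By induction, $\mathrm{low}(A-z)=\mathrm{low}(A-y)=a$. Hence $y,z\in V_\kappa(D)$, and (M) gives $z\in V_\kappa(D+y)$. Thus no $z\ne a$ equals $\mathrm{low}(A)$.

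\textbf{Step 2:} The relation $\prec$ has no cycle of length three.

Suppose there is one. Name its points $c,b,a$ so that their heights in $W\cup\{a,b,c\}$ are $\kappa,\kappa+1,\kappa+2$. By (S), every other $z\in\cY_W$ satisfies
\begin{equation} \label{eq:swap}
z\ne\mathrm{low}\{a,c,z\}\quad\Longrightarrow\quad z\ne\mathrm{low}\{b,c,z\}.
\end{equation}
Take twins in $\cY$ over $W\cup\{a,b,c\}$. They lie in $\cY_W$, because membership in $\cX_W$ is determined by heights in sets formed with points of $W$. The implication~\eqref{eq:swap} also holds when $b$ or $c$ is replaced by its twin. In a cycle, either $b\prec c$ or $a\prec c\prec b$.

If $b\prec c$, let $b'$ be a twin of $b$. Since $\mathrm{low}\{a,c,b'\}=c$, \eqref{eq:swap} gives $b'\ne\mathrm{low}\{b,b',c\}$. Exchanging the roles of $b$ and $b'$ gives $b\ne\mathrm{low}\{b,b',c\}$. However, $b\prec c$ and $b'\prec c$, so Step 1 says that this lowest point is $b$ or $b'$. This is a contradiction.

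If $a\prec c\prec b$, let $c'$ be a twin of $c$. Step 1 gives $\mathrm{low}\{a,c,c'\}=a$. Then~\eqref{eq:swap} gives $c'\ne\mathrm{low}\{b,c,c'\}$, and by symmetry $c\ne\mathrm{low}\{b,c,c'\}$. However, $c\prec b$ and $c'\prec b$, which again contradicts Step 1.

Therefore $\prec$ is a linear order, and Step 1 completes the induction. It follows that, in every bag contained in $\cY$, the points of ranks $n+1,\ldots,3$ are obtained by successively removing the minimum under these orders.

\textbf{Step 3:} The orders are given by measurable scores.

Let $\cY$ be an infinite i.i.d.~sample from $\mu$, which is rich by Lemma~\ref{lem:rich}. Define
\[
\hat s_W(x)=\mu\{z\in\cX_W: x\prec_W z\},
\]
and set this score to zero for sequences $W$ that are not generated as above. By Step 2 and the strong law of large numbers, almost surely, for all $W$ in $\cY$ and all $x\prec_W y$ in $\cY_W$,
\[
\hat s_W(x)-\hat s_W(y)=\mu\{z\in\cX_W: x\prec_W z\prec_W y\}.
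\]
If this is zero, then almost surely $x$ and $y$ are adjacent in the linear order on $\cY_W$. Fix the indices of $W$. Among any $L$ other sample points, at most $L-1$ pairs are adjacent. By exchangeability, a given pair is adjacent with probability at most $2/L$ for every $L$, hence with probability zero. Thus $x\prec_W y$ implies $\hat s_W(x)>\hat s_W(y)$ throughout $\cY_W$, almost surely.

Consider the peeling rule with these scores, which orders its last two points as the original rule does. It agrees almost surely with the original rule on the bag formed by the first $n+1$ sample points.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:law}]
Apply Theorem~\ref{thm:main} with $\mu$ equal to the inlier distribution. Each p-value is almost surely equal to that of a peeling rule, so Theorem~\ref{thm:valid} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:prds}]
Let the calibration set and one test inlier be a random permutation of a bag $B$, and let $z\notin B$ be the only outlier. Given that the inlier has rank $k$, the outlier has rank $r(z;B-b_k)$. PRDS implies that this rank is nondecreasing in $k$. Taking $B=A^+$ and an ordinary $z\notin A$ gives
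\begin{align}
h_{A+z}(z)&\ge h_{A-a+z}(z) &&\text{if } a\in A \text{ and } 2\le|A|\le n, \label{eq:p1}\\
h_{A-a+z}(z)&\ge h_{A-b+z}(z) &&\text{if } h_A(a)>h_A(b). \label{eq:p2}
\end{align}
These imply (M) and (S) for $\kappa=1$. By the first stage of the preceding proof, $\prec_\emptyset$ is a linear order on any rich set $\cY$. Write it as $\prec$.

We show by induction on $s$ that the heights in every $A=\{a_1\prec\cdots\prec a_s\}\subset\cY$, with $2\le s\le n+1$, follow this order. The case $s=2$ is the definition. For $s\ge3$, inequality~\eqref{eq:p1} and the induction hypothesis give
\[
h_A(a_i)\ge h_{A-a_s}(a_i)=i\quad(i<s),\qquad h_A(a_s)\ge h_{A-a_1}(a_s)=s-1.
\]
Hence, in every subset of $\cY$ of size $s$, the two $\prec$-largest points occupy heights $s-1$ and $s$ in some order, and all other points have the correct heights.

Suppose $h_A(a_s)=s-1$. Let $a'\in\cY$ be a twin of $a_s$ over $A$, and put $E=A-a_1+a'$. By~\eqref{eq:p2},
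\[
h_E(a')\le h_{A-a_s+a'}(a')=s-1.
\]
Exchanging the twins gives $h_E(a_s)\le s-1$. But $E$ has size $s$, and $a_s,a'$ are its two $\prec$-largest points, so one of them has height $s$. This contradiction completes the induction. Step 3 of the preceding proof now shows that we may take $\hat s=\hat s_\emptyset$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:single}]
Extend $D$ and $z$ to an infinite i.i.d.~sample $\cY$, which is rich by Lemma~\ref{lem:rich}. Put $\kappa=n+1-\ell$ and $V=V_\kappa$. For $A\subset\cY$ of size $\kappa+t$, let $K(A)$ contain its $\kappa$ lowest points, and let $T(A)$ contain the other $t$. Iterating (M) shows that, if $|C|\ge\kappa$ and $S\subset V(C)$ is nonempty, then
\begin{equation} \label{eq:iterate}
S\subset T(C\cup S)\ \text{ if } |C\cup S|\le n+1,\qquad V(C)\setminus S\subset V(C\cup S)\ \text{ if } |C\cup S|\le n.
\end{equation}
We claim that
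\begin{equation} \label{eq:core}
T(A)\subset V(K(A))\qquad\text{whenever } 1\le t\le(\ell-1)/2 .
\end{equation}
This holds by definition for $t=1$. Let $t\ge2$, assume the claim for $t-1$, and put
\[
H=T(A)\cup\bigcup_{a\in T(A)}T(A-a).
\]

\textbf{Step 1:} Every twin $x'$ over $A$ of a point $x\in H$ lies in $V(A)$.

If $x\in T(A)$, then $x,x'\in V(A-x)$, and (M) applies. If $x\in T(A-a)$ with $a\in T(A)$, the induction hypothesis puts all of $T(A-a)$ in $V(K(A-a))$. Hence $x'$ is in that set too, and~\eqref{eq:iterate} gives $x'\in V(A-a)$. Since also $a\in V(A-a)$, (M) gives $x'\in V(A)$.

\textbf{Step 2:} $H=T(A)$.

Otherwise, choose $S\subset H$ with $|S|=t+1$. Choose twins of its points one after another, each over $A$ together with the earlier twins, and call this set of twins $S'$. Replacing any subset of $S$ by the corresponding twins then preserves the heights in all subsets of $A$. In particular, each point of $S$ is a twin of its counterpart over $A'=(A\setminus S)\cup S'$.

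Step 1, applied to $A$ and to $A'$, gives $S'\subset V(A)$ and $S\subset V(A')$. The set $E=A\cup S'=A'\cup S$ has size $\kappa+2t+1\le n+1$. By~\eqref{eq:iterate}, $T(E)$ contains the $2t+2$ points of $S\cup S'$. This is impossible, because $|T(E)|=2t+1$.

It follows that $T(A-a)=T(A)-a$ and $K(A-a)=K(A)$ for each $a\in T(A)$. Since $t\ge2$, every point of $T(A)$ belongs to some $T(A-a)$, and so to $V(K(A))$ by induction. This proves~\eqref{eq:core}.

\textbf{Step 3:} Conclusion.

Both $D$ and $D+z$ satisfy~\eqref{eq:core}, since $u+1\le(\ell-1)/2$. The theorem asserts that $z\in V(D)$ if and only if $z\in V(K(D))$. If $z\in V(K(D))$, then~\eqref{eq:core} and~\eqref{eq:iterate} give $z\in V(D)$.

Conversely, suppose $z\in V(D)$, and put $K'=K(D+z)\subset D$. By~\eqref{eq:core}, the set $V(K')$ contains $z$ and $D\setminus K'$. Then~\eqref{eq:iterate} gives $T(D)=D\setminus K'$. Hence $K'=K(D)$ and $z\in V(K(D))$.
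\end{proof}

\subsection{Asymptotic power analysis}

\begin{proof}[Proof of Theorem~\ref{thm:power}]
\emph{Part (a).} The outlier is alone in its category. The expected number of categories containing exactly one inlier is
\[
N\left(1-\frac1{M-1}\right)^{N-1}=O(M^{-\epsilon}\log M).
\]
With probability tending to one there are none, and then the outlier has rank 1.

\emph{Part (b).} If $n+1<N/c$, the event $\hat u(X)\le c/N$ is impossible. We may thus assume $n+1\ge N/c$, and also $\beta:=c\epsilon<1$. The event implies $X\in\Omega_\ell(D)$, where $\ell=\lceil2c\rceil$ is fixed.

Let $a_\theta$ be the fraction of category $\theta$ covered by $\Omega_\ell(D)$, and let $Y=\mu(\Omega_\ell(D))=M^{-1}\sum_\theta a_\theta$. Since $a_\theta>\beta$ implies $Y>\beta/M$,
\[
a_\theta\le\beta+a_\theta\,\mathbf 1\{Y>\beta/M\}.
\]
Under $\theta$, the density of the $N$ inliers with respect to $\mu^N$ is at most $(M/(M-1))^N\le M^{1+\epsilon}$. Averaging over $\theta$ gives
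\[
\min_\theta\mathbb P_\theta[\hat u(X)\le c/N]\le\beta+M^{1+\epsilon}\,\mathbb E_{\mu}\left[Y\,\mathbf 1\{Y>\beta/M\}\right].
\]
Under $\mu$, and conditional on the training set, $Y\sim\mathrm{Beta}(\ell,n+1-\ell)$ by Theorem~\ref{thm:valid}(c). Therefore
\[
\mathbb E_\mu\left[Y\,\mathbf 1\{Y>\beta/M\}\right]=\frac{\ell}{n+1}\,\mathbb P\left[\mathrm{Bin}(n+1,\beta/M)\le\ell\right]\le M^{-1-\epsilon(1+\epsilon)+o(1)}.
\]
The inequality holds because $\ell$ is fixed, $n+1\ge N/c$, and the binomial mean is both $O(\log M)$ and at least $(1-o(1))\,\epsilon(1+\epsilon)\log M$. The minimum is thus at most $c\epsilon+M^{-\epsilon^2+o(1)}$.
\end{proof}

\end{document}
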